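\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\bR}{\bar{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A cavity proof of the effective dynamics of Hebbian replicators
with positive self-interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicators with diluted Hebbian couplings are considered in the limit
of many species and proportionally many binary traits. We prove that on
finite time intervals they follow the effective single-species process
which Galla obtained from a formal path integral, and that its
self-consistency equations have exactly one continuous solution. The
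law of the trajectories, the Lagrange parameter and the correlation and
response functions converge in probability. This holds for every
positive self-interaction, with or without noise, for any symmetry of
the dilution, and for initial concentrations drawn independently from a
law with an exponential moment. The proof works directly in continuous
time and reads off both the memory kernel and the coloured noise from
the removal of one species. At zero self-interaction the effective
process is shown to explode, so that this case has to be excluded.
\end{abstract}

\section{Introduction}

Replicator equations describe selection in game theory, ecology and
population genetics \cite{HS}. With random couplings they become
disordered systems, and since the work of Diederich and Opper
\cite{DO,OD} they have been analysed with the methods of spin-glass
theory. One variant assigns binary traits to the species and couples
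them by the Hebb rule. Its statics were computed with replicas in
\cite{O,SF}. Galla \cite{Galla} treated the dynamics and included
asymmetric dilution. His main result is that the $N$ coupled equations
reduce, as $N\to\infty$, to one equation with memory and coloured noise.
His stationary order parameters and phase diagrams are computed from
this effective process. The reduction rests on a formal saddle-point
evaluation of a path integral, and we know of no earlier proof of it.

Rigorous results of this type go back to Ben Arous and Guionnet
\cite{BG}. The closest ones in continuous time are those of Celentano,
Cheng and Montanari \cite{CCM} and of Fan et al.\ \cite{Fan}. There one
constructs the solution of the limiting equations, discretises time,
invokes the theory of approximate message passing and its universality,
and then removes the discretisation from both the microscopic and the
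effective dynamics. The response function requires a further cavity
argument \cite{Fan}. In discrete time there are proofs by recursive
removal of coordinates \cite{Han} and by a cavity expansion with bounds
on derivatives of all orders \cite{Dandi}, and for Gaussian data there
is a proof by interpolation \cite{Bosch}. The results of
\cite{CCM,Fan,Han,Dandi,Bosch} concern Lipschitz dynamics built from a
matrix with independent entries. They do not cover a quadratic drift or
a diluted Hebb matrix. For the related Lotka--Volterra equations the
equilibria have been treated rigorously in a globally stable regime
\cite{AHMN}.

In this paper we prove the reduction on finite time intervals, for
positive self-interaction and independent initial conditions with an
exponential moment. We need no discretised dynamics, no message passing,
no comparison with Gaussian couplings and no separate construction of
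the limit. Three observations replace these steps. First, small groups
of species interact weakly. Perturbations therefore grow by less than
any power of $N$, and a first-order expansion describes the removal of a
species. Second, averaging this expansion over the removed species gives
closed equations for the memory kernel and the noise, so that no
effective process for the traits is required. Third, logistic damping
and the fixed total concentration bound the response on any finite time
interval.

The expansion itself is the dynamical cavity method \cite{MPV}, applied
heuristically to ecosystems in \cite{Roy}. We also borrow the net
argument for restricted isometries \cite{BDDW}, the continuity argument
familiar from local laws for random matrices \cite{EY}, and the use of
exchangeability in propagation of chaos \cite{Sz}. Uniqueness is proved
by coupling Gaussian noises, in the spirit of \cite{CCM}.

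\section{Model definitions}\label{sec:model}

We fix $\alpha>0$, $c\in(0,1]$, $\Gamma\in[0,1]$, $\sigma\geq0$ and a
time $T<\infty$. The self-interaction, or co-operation pressure, $u$ is
positive except in section \ref{sec:zero}, and we set $\kappa=2u/c$.
Species $i=1,\dots,N$ carries a vector $\xi_i$ of $P=\alpha cN+O(1)$
traits. All $\xi_i^\mu$ are independent uniform signs, and $\Xi$ is the
$N\times P$ matrix which they form. The pairs
$(c_{ij},c_{ji})\in\{0,1\}^2$, $i<j$, are independent, with
$\E c_{ij}=\E c_{ji}=c$ and $\E c_{ij}c_{ji}=c^2+\Gamma c(1-c)$. The
couplings are
\be
\hJ=\frac{\Xi\Xi^T}{N},\qquad J=\hJ-\frac PN,\qquad
B_{ij}=\frac{c_{ij}}{c}J_{ij},\qquad A=\kappa+B,
\ee
so that $J$ and $B$ vanish on the diagonal.

Products and functions of vectors are taken componentwise, and
$\avg v=N^{-1}\sum_iv_i$. The model of \cite{Galla} is
$\dot x_i=-x_i[(Ax)_i+\sigma\dot W_i-\lambda]$, with independent Brownian
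motions $W_i$ and a multiplier $\lambda$ which keeps $\avg x=1$. As in
\cite{Galla} the noise is additive in $\log x_i$. The dynamics can thus
be written as
\be\label{eq:dyn}
x=ze^{y+\ell_N},\qquad \ell_N=-\log\avg{ze^y},\qquad
y(t)=-\int_0^tAx\,ds-\sigma W(t).
\ee
The $z_i$ are independent copies of a variable $z>0$ with $\E z=1$ and
$\E e^{\varepsilon z}<\infty$ for some $\varepsilon>0$. This includes the
flat initial distributions used in \cite{Galla}. Traits, dilution, noise
and initial conditions are mutually independent. At fixed $N$ the vector
$x$ is a bounded Lipschitz function of $y$, so (\ref{eq:dyn}) has a
unique solution.

For a non-zero vector $m\geq0$ we put
\be
Q_m=\diag(m)-\frac{mm^T}{N\avg m}.
\ee
Then $Q=Q_x$ is the Jacobian $\partial x/\partial y$. Let $U(t,s)$ be the
propagator of $\dot d=-AQd$. The response of $x(t)$ to a field added to
$Ax$ at time $s\leq t$ is the matrix $\cG(t,s)=-Q(t)U(t,s)$. The order
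parameters of a given sample are
\be
\lambda_N=\avg{x\,Ax}-\frac{\sigma^2}{2},\qquad
C_N(t,s)=\avg{x(t)x(s)},\qquad G_N=\frac1N\tr\cG ,
\ee
and we write $q=\avg{x^2}\geq1$. Eq.\ (\ref{eq:q}) below identifies
$\lambda_N$ with the Lagrange parameter. A field acting equally on all
species only shifts this parameter, and is omitted.

\section{Effective single-species process}

\subsection{Statement of the result}

A causal kernel is a continuous function on $0\leq s\leq t\leq T$,
extended by zero. Kernels act and multiply as integral operators. For
causal $G$ the Neumann series of $(1-G)^{-1}$ always converges. Given a
continuous function $\lambda$, a continuous covariance $C$ and a causal
kernel $G$, we define
\begin{align}
R^\circ&=\alpha c\,G(1-G)^{-1}, & R&=R^\circ+\alpha\Gamma(1-c)G,
\label{eq:R}\\
\Sigma^\circ&=\alpha c\,(1-G)^{-1}C(1-G^T)^{-1}, &
\Sigma&=\Sigma^\circ+\alpha(1-c)C.\label{eq:Sigma}
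\end{align}
Let $\eta$ be centred Gaussian noise of covariance $\Sigma$ and $W$ a
Brownian motion, with $z,W,\eta$ independent. The effective process and
its response $g(t,s)=\delta x(t)/\delta\eta(s)$ are given by
\begin{align}
x(t)&=z\exp\Big[\int_0^t(\lambda-\kappa x-Rx-\eta)\,ds-\sigma W(t)\Big],
\label{eq:eff}\\
g(t,s)&=-x(t)\Big[1+\int_s^t(\kappa g+Rg)(r,s)\,dr\Big].\label{eq:g}
\end{align}
We call $(\lambda,C,G)$ a solution if
\be\label{eq:sc}
\E x(t)=1,\qquad \E x(t)x(s)=C(t,s),\qquad \E g(t,s)=G(t,s).
\ee
These are the equations of section 3.1 of \cite{Galla}, in integrated
form.

\medskip\noindent{\bf Theorem.} {\em Under the assumptions of section
\ref{sec:model}, with $u>0$, Eqs.\ (\ref{eq:R})--(\ref{eq:sc}) have
exactly one solution on $[0,T]$. As $N\to\infty$ the order parameters
$(\lambda_N,C_N,G_N)$ converge to it uniformly, in probability. The
empirical law $N^{-1}\sum_i\delta_{x_i}$ on the space of continuous paths
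converges weakly, in probability, to the law of (\ref{eq:eff}). Moreover
$\E\lambda_N\to\lambda$ and $\E C_N\to C$.}
\medskip

No ergodicity is assumed, so the theorem holds in all phases. In
\cite{Galla} the order parameters are introduced as disorder averages.
For the response we prove convergence in typical samples, and we do not
estimate the contribution of exceptional samples to $\E G_N$. The value
$u=0$ is formally admitted in \cite{Galla}, but the statement is false
there (section \ref{sec:zero}).

The proof ends with section \ref{sec:cavity}. The constants in $\lesssim$
and $O(\cdot)$ are deterministic and independent of $N$.

\subsection{Solution for a given noise}\label{sec:single}

Let $\ell$ and $f$ be continuous and $R$ causal, with
$|\ell|,|R|\lesssim1$, and consider
\be\label{eq:single}
x=ze^{F-\kappa X},\qquad X(t)=\int_0^tx\,ds,\qquad
F(t)=\ell(t)-\int_0^tRx\,ds-f(t).
\ee
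Eq.\ (\ref{eq:eff}) is the case $\ell=\int\lambda$,
$f=\int\eta+\sigma W$. The derivative of $e^{\kappa X}$ is $\kappa ze^F$,
and hence
\be\label{eq:logistic}
e^{\kappa X(t)}=1+\kappa z\int_0^te^Fds,\qquad
x(t)=\frac{ze^{F(t)}}{1+\kappa z\int_0^te^Fds}.
\ee
With $\omega=(2+z)\exp\|f\|_\infty$ the first relation gives
$X(t)\lesssim\log\omega+\int_0^tX$. By Gronwall's lemma
\be\label{eq:omega}
X(T)\lesssim\log\omega,\qquad \|x\|_\infty\leq\omega^{O(1)}.
\ee
In particular the unique local solution of (\ref{eq:single}) extends to
$[0,T]$. Writing $g=-x\rho$ turns (\ref{eq:g}) into
\be\label{eq:rho}
\rho(t,s)=1-\int_s^t\Big[\kappa+\int_r^tR(r',r)\,dr'\Big]
x(r)\rho(r,s)\,dr .
\ee
The Gronwall factor of this equation is
$e^{O(X(T))}\leq\omega^{O(1)}$. Thus $|\rho|$ and the Lipschitz constant
of $\rho$ in $(t,s)$ are at most $\omega^{O(1)}$, and $g$ depends
continuously on $(x,R)$. For the effective process $\|f\|_\infty$ has
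Gaussian tails, so all moments of $\omega$ are finite.

\subsection{Uniqueness}\label{sec:unique}

Take two solutions, labelled $n=1,2$, and let $\delta$ denote differences
between them. For a coupling $\pi$ of the processes $x^{(1)},x^{(2)}$ set
\[
D_\pi(t)=\sup_{s\leq r\leq t}\big(|\delta\ell(r)|+|\delta G(r,s)|
+\|\delta x(r)\|_{L^2(\pi)}\big).
\]
Let $(\varphi^{(1)},\varphi^{(2)})$ and $(\psi^{(1)},\psi^{(2)})$ be two
independent centred Gaussian pairs, each with covariances
$\E_\pi x^{(n)}(t)x^{(n')}(s)$. Then
\[
\eta^{(n)}=\sqrt{\alpha c}\,(1-G^{(n)})^{-1}\varphi^{(n)}
+\sqrt{\alpha(1-c)}\,\psi^{(n)}
\]
has covariance $\Sigma^{(n)}$. Both $|\delta R(t,s)|$ and each $L^p$ norm
of the Gaussian variable $\delta\eta(t)$ are $O(D_\pi(t))$. Solving
(\ref{eq:eff}) with these noises and with common $z,W$ defines a new
coupling $\pi'$.

Put $y=\log(x/z)-\ell$ and $\omega=\omega^{(1)}\omega^{(2)}$. Since
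$|\delta x|\leq(x^{(1)}+x^{(2)})(|\delta\ell|+|\delta y|)$, Gronwall's
lemma and (\ref{eq:omega}), applied to (\ref{eq:eff}) and
(\ref{eq:rho}), give
\[
|\delta y(t)|\leq\omega^{O(1)}\int_0^t(D_\pi+|\delta\eta|),\qquad
|\delta\rho(t,s)|\leq\omega^{O(1)}\int_0^t(D_\pi+|\delta x|).
\]
By H\"older's inequality $\|\delta y(t)\|_{L^4}\lesssim\int_0^tD_\pi$. The
same bound follows for $|\delta\ell(t)|$, because $e^{-\ell}=\E ze^y$. It
then follows for $\|\delta x(t)\|_{L^2}$, and finally for
$|\delta G|\leq\E|\delta(x\rho)|$. So
$D_{\pi'}(t)\leq L\int_0^tD_\pi$, with $L$ independent of $\pi$. After
$k$ repetitions $D_\pi(T)$ is multiplied by at most $(LT)^k/k!$, and the
two solutions coincide.

\section{Bounds on the microscopic dynamics}

We use two standard concentration inequalities. If a function $f$ of
independent variables changes by at most $\gamma_j$ when the $j$th of
them is altered, then \cite{McD}
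\be\label{eq:mcd}
\mathbb P(|f-\E f|>t)\leq2\exp\Big(-2t^2\big/\sum\nolimits_j\gamma_j^2\Big).
\ee
For a vector $\xi$ of independent uniform signs and a fixed matrix $M$,
the Hanson--Wright inequality \cite{RV} states that
\be\label{eq:hw}
\mathbb P(|\xi^TM\xi-\tr M|>t)\leq
2\exp\big[-c_0\min(t^2/\|M\|_F^2,\;t/\|M\|)\big],
\ee
with a universal $c_0>0$. Here $\|\cdot\|$ and $\|\cdot\|_F$ are the
operator and Frobenius norms, and $|\cdot|$ will be the Euclidean norm.

Estimates on the finite system are meant to hold {\em with high
probability}: for each $p$ the constants can be chosen so that they fail
with probability $O(N^{-p})$. Polynomially many such estimates may be
imposed at once. For example
$\max_iz_i\lesssim\log N$, $\avg{z^2}\lesssim1$ and $\avg z=1+o(1)$. By
the reflection principle, for any given $\delta\geq N^{-20}$,
\be\label{eq:W}
\max_i\sup_{|t-s|\leq\delta}|W_i(t)-W_i(s)|\lesssim\sqrt{\delta\log N}.
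\ee

\subsection{Couplings within small groups of species}

The principal submatrices of $B$ satisfy
\be\label{eq:sub}
\|B_{SS}\|\lesssim(|S|/N)^{1/3}\qquad\text{for all }S\subset\{1,\dots,N\}.
\ee
To see this, fix the dilution and two unit vectors $v,w$. Then $v^TBw$ is
a quadratic form in the traits. Its matrix has zero diagonal and consists
of $P$ blocks of Frobenius norm at most $1/(cN)$. By (\ref{eq:hw}),
$|v^TBw|$ exceeds $L(k/N)^{1/3}$ with probability at most
$2\exp(-c_1LN^{1/3}k^{2/3})$, for $L\geq1$, $k\leq N$ and a constant
$c_1>0$. For $|S|=k$ the norm of $B_{SS}$ is at most twice the maximum of
$|v^TBw|$ over a $1/4$-net with $9^k$ points. There are at most
$(81eN/k)^k\leq\exp O(N^{1/3}k^{2/3})$ triples $(S,v,w)$, so a union bound
with large $L$ proves (\ref{eq:sub}). In particular $\|A\|\lesssim1$. The
same argument without dilution gives $\|\hJ\|\lesssim1$.

We fix the threshold $K=(\log N)^{6/5}$ and note two consequences:
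\be\label{eq:split}
|\avg{x\,Bx}|\lesssim q^{4/5},\qquad
\|\diag(w)^{1/2}B\diag(w)^{1/2}\|\lesssim K^{4/5},
\ee
the second for all $w$ with $0\leq w\lesssim K$ and $\avg w\leq2$. Indeed
the set $S=\{i:w_i>n\}$ has at most $2N/n$ elements. The block
$S\times S$ contributes $O(Kn^{-1/3})$ to the norm, the other blocks
contribute $O(\sqrt{Kn})$, and we take $n=K^{3/5}$. For the first bound
take $S=\{i:x_i>n\}$. As $\avg{x^2 1_{S^c}}\leq n$, the contributions are
$O(qn^{-1/3})$ and $O(\sqrt{qn})$, and we take $n=q^{3/5}$.

\subsection{Mean square concentration}

It\^o's formula gives
\[
\ell_N(t)-\ell_N(0)=\int_0^t\Big(\lambda_N+\frac{\sigma^2q}{2N}\Big)ds
+\mathcal M(t),
\]
where $\mathcal M$ is a martingale of quadratic variation
$\sigma^2N^{-1}\int q$. The maximal inequality for the exponential
martingales of $\pm N^{3/4}\mathcal M$ shows that
$\sup|\mathcal M|\lesssim N^{-1/4}(1+\int_0^Tq)$. On the other hand
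relative entropy is non-negative (cf.\ \cite{HS}), which here reads
\[
\ell_N(T)-\ell_N(0)=-\log\avg{x(0)e^{y(T)}}\leq-\avg{x(0)y(T)}
\lesssim1+\int_0^T\!\sqrt q\,ds .
\]
By (\ref{eq:split}) we have $\lambda_N=\kappa q+O(q^{4/5})$. The term
$\kappa q$ dominates all others, and we conclude that, uniformly in $t$,
\be\label{eq:q}
\int_0^Tq\,ds\lesssim1,\qquad
\ell_N(t)=\int_0^t\lambda_N\,ds+o(1),\qquad|\ell_N|\lesssim1.
\ee

\subsection{Growth of perturbations}\label{sec:growth}

Suppose that $m(t)$ is continuous on a subinterval of $[0,T]$, and that
there
\be\label{eq:m}
0\leq m\lesssim K,\qquad \tfrac12\leq\avg m\leq1,\qquad
\int\avg{m^2}\,dt\lesssim1.
\ee
We claim that {\em the propagator of $\dot d=-AQ_md$ has norm at most
$N^{o(1)}$}. The equation is
\[
\dot d=-\kappa md-B(md)+\frac{\avg{md}}{\avg m}\,Am .
\]
The first term generates diagonal contractions. We apply Duhamel's
formula with respect to it and multiply by $m(t)^{1/2}$. For $v=m^{1/2}d$
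we have $|\avg{md}|\leq|v|/\sqrt N$. Using (\ref{eq:split}) with
$w=m(t)+m(r)$ we find
\[
|v(t)|\lesssim\sqrt K\,|d(s)|
+\int_s^t\Big(K^{4/5}+\sqrt{K\avg{m(r)^2}}\Big)|v(r)|\,dr .
\]
Hence $|v(t)|\leq e^{O(K^{4/5})}|d(s)|$. Since
$|\dot d|\lesssim\sqrt K|v|$ and $K^{4/5}=o(\log N)$, the claim follows.

\section{Cavity analysis}\label{sec:cavity}

\subsection{Removal of one species}

We remove species $i$ by replacing $z_i$ with $0$ in (\ref{eq:dyn}), and
mark the resulting quantities with a prime. Then $x'_i=0$, the $i$th rows
and columns of $Q'$ and $\cG'$ vanish, and $U'e_i=e_i$ for the $i$th basis
vector $e_i$. The objects $x'$ and $\cG'$ and the rows $j\neq i$ of $U'$
are independent of the data $z_i,W_i,\xi_i,(c_{ij},c_{ji})_j$ of the
removed species.

Let $a$ and $b$ be the $i$th row and column of $B$, and $a^\circ$ the
$i$th row of $J$. All three have norm $O(1)$. Suppose that a vector $v$
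and a matrix $M$ are independent of the data of species $i$, and that the
$i$th row and column of $M$ vanish. With $\epsilon=\sqrt{N^{-1}\log N}$ we
then have
\be\label{eq:row}
\begin{split}
|a\cdot v|+|b\cdot v|&\lesssim\epsilon|v|,\\
a^\circ\cdot Mb&=N^{-1}\tr\hJ M+O(\epsilon\|M\|),\\
a\cdot Mb&=N^{-1}\tr\big[(\hJ+\alpha\Gamma(1-c))M\big]+O(\epsilon\|M\|).
\end{split}
\ee
For the proof write $a=D_a\Xi\xi_i/N$ and $b=D_b\Xi\xi_i/N$. Here
$D_a,D_b$ are diagonal with entries $c_{ij}/c$ and $c_{ji}/c$, and with
$i$th entry zero. The first line is (\ref{eq:mcd}) applied to $\xi_i$. By
(\ref{eq:hw}), $a\cdot Mb$ is within $O(\epsilon\|M\|)$ of
$N^{-1}\sum_{j,k\neq i}c_{ij}c_{ki}M_{jk}\hJ_{jk}/c^2$. By the
Cauchy--Schwarz inequality one pair $(c_{ij},c_{ji})$ changes this sum by
$O(\|M\|/N)$, so (\ref{eq:mcd}) allows us to replace it by its mean. The
terms $j=k$ produce the contribution $\alpha\Gamma(1-c)$. For $a^\circ$
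the factor $c_{ij}/c$ is absent, and so is this contribution.

Now let $d=y-y'$ and $d_*=(\sum_{j\neq i}d_j^4)^{1/2}$. Let $\tau$ be the
first time at which $x_i=K$ or $d_*=N^{-1/3}$ for some $i$, with $\tau=T$
if there is none. We work on $[0,\tau]$ and will show that $\tau=T$. The
sign $\approx$ denotes equality up to $N^{-1/3+o(1)}$ in Euclidean or
operator norm, uniformly in $i$ and in all times.

From (\ref{eq:dyn}) we have the identity
\be\label{eq:ratio}
x_j=\Big(1-\frac{x_i}{N}\Big)\frac{x'_je^{d_j}}{\avg{x'e^d}},
\qquad j\neq i.
\ee
It shows that $x'\lesssim x$. Both $x$ and $x'$ thus satisfy
(\ref{eq:m}), and $U,U',\cG,\cG'$ have norm at most $N^{o(1)}$. We impose
(\ref{eq:row}) for all $i$, with $M=\cG'$ and with $v$ equal to $x'$ or to
a row $j\neq i$ of $U'$, at all times in a grid of spacing $N^{-20}$. By
(\ref{eq:W}) these objects change by $O(N^{-1})$ between grid points in
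$[0,\tau]$, so the estimates extend to all times up to $\tau$.

Expanding (\ref{eq:ratio}) to first order leaves a remainder
$O(K[d_j^2+\avg{x'd^2}+K/N])$ in component $j$, and
$\avg{x'd^2}\lesssim Kd_*/\sqrt N$. Hence $x-x'\approx x_ie_i+Q'd$. We
insert this into $\dot d=-A(x-x')$ and obtain
\[
d(t)\approx-\int_0^tU'(t,s)(\kappa e_i+b)\,x_i(s)\,ds .
\]
By (\ref{eq:row}) the components $j\neq i$ of the integral are at most
$N^{-1/2+o(1)}$. Therefore $d_j\approx0$ for $j\neq i$, and the triangle
inequality in $\ell^4$ gives $d_*\leq N^{-1/2+o(1)}$. The second stopping
condition is thus never met. Multiplying by $Q'$ we arrive at
\be\label{eq:cavx}
x(t)\approx x'(t)+x_i(t)e_i+\int_0^t\cG'(t,s)\,b\,x_i(s)\,ds .
\ee
In particular $|x-x'|\leq N^{o(1)}$, while $x_j\approx x_j'$ for $j\neq i$
by (\ref{eq:ratio}). It follows that $Q\approx Q'+x_ie_ie_i^T$ and
$\|Q-Q'\|_F\leq N^{o(1)}$. Duhamel's formula then gives
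$\|\cG-\cG'\|_F\leq N^{o(1)}$.

The response is expanded in the same way. Let $g_i=\cG_{ii}$ and
$p=U(\cdot,s)e_i$. We have $g_i\approx-x_ip_i$ and
$Qp\approx Q'p-g_ie_i$, so that
$\dot p\approx-AQ'p+(\kappa e_i+b)g_i$. Solving for $p$ gives
\be\label{eq:cavg}
\cG(t,s)e_i\approx g_i(t,s)e_i+\int_s^t\cG'(t,r)\,b\,g_i(r,s)\,dr .
\ee

We take the scalar products of (\ref{eq:cavx}) and (\ref{eq:cavg}) with
$a$ and $a^\circ$, and use (\ref{eq:row}). In the traces $\cG'$ may be
replaced by $\cG$, at a cost of $N^{-1/2+o(1)}$. With
$\bR^\circ=N^{-1}\tr\hJ\cG$ and $\bR=\bR^\circ+\alpha\Gamma(1-c)G_N$ the
result is
\begin{align}
(Bx)_i&\approx a\cdot x'+\bR x_i, &
(Jx)_i&\approx a^\circ\cdot x'+\bR^\circ x_i,\label{eq:fields}\\
(B\cG)_{ii}&\approx\bR g_i, &
(J\cG)_{ii}&\approx\bR^\circ g_i.\label{eq:resp}
\end{align}

\subsection{Retarded self-interaction}

Averaging the second relation of (\ref{eq:resp}) over $i$ gives
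\be\label{eq:closeR}
\bR^\circ\approx(\alpha c+\bR^\circ)G_N .
\ee
This is (\ref{eq:R}), once we know that $G_N$ is bounded. The first
relation of (\ref{eq:resp}) gives
$\dot p_i=(A\cG)_{ii}\approx-\kappa x_ip_i+\bR g_i$, and hence
\be\label{eq:dyson}
g_i\approx-k_i-k_i\bR g_i,\qquad
k_i(t,s)=x_i(t)\exp\Big(-\kappa\int_s^tx_i\,dr\Big).
\ee
For $t_1\leq\tau$ and $\beta=8+16\alpha/\kappa$ we introduce the norms
\[
[F]_s=\int_s^{t_1}e^{-\beta(t-s)}|F(t,s)|\,dt,\qquad
[F]=\sup_{s\leq t_1}[F]_s ,
\]
which satisfy $[F_1F_2]_s\leq[F_1][F_2]_s$. The damping gives
$[k_i]\leq1/\kappa$. The constraint $\avg x=1$ gives
$N^{-1}\sum_i[k_i]_s\leq1/\beta$.

Suppose that $[\bR]\leq\kappa/2$. Then $[g_i]_s\leq2[k_i]_s+o(1)$ by
(\ref{eq:dyson}), so $[G_N]\leq2/\beta+o(1)$. Now (\ref{eq:closeR})
implies $[\bR]\leq2\alpha[G_N]+o(1)\leq\kappa/4+o(1)$. As $[\bR]$ is
continuous in $t_1$ and vanishes at $t_1=0$, these bounds hold up to
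$t_1=\tau$. In particular $[\bR g_i]\lesssim1$, and (\ref{eq:dyson})
yields $|g_i(t,s)|\lesssim x_i(t)+o(1)$. We average over $i$, solve
(\ref{eq:closeR}), and conclude that
\be\label{eq:RN}
|G_N|\lesssim1,\qquad\bR^\circ\approx R_N^\circ,\qquad\bR\approx R_N ,
\ee
where $R_N^\circ$ and $R_N$ are the bounded kernels which (\ref{eq:R})
assigns to $G_N$.

\subsection{Largest concentration and overlaps with the traits}

We define the noises felt by species $i$ as
\be\label{eq:eta}
\eta_i=(Bx)_i-R_Nx_i,\qquad\eta_i^\circ=(Jx)_i-R_N^\circ x_i ,
\ee
and denote their time integrals by $H_i$ and $H_i^\circ$. By construction
$x_i$ solves (\ref{eq:single}) exactly, with $\ell=\ell_N$, $R=R_N$ and
$f=H_i+\sigma W_i$. Let $\omega_i$ be the corresponding value of $\omega$.
By (\ref{eq:fields}) and (\ref{eq:RN}),
\be\label{eq:etacav}
\eta_i\approx a\cdot x',\qquad\eta_i^\circ\approx a^\circ\cdot x' .
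\ee
Thus $|\eta_i|\lesssim\sqrt{q\log N}$ by (\ref{eq:row}). In view of
(\ref{eq:q}), $H_i$ obeys the same bound (\ref{eq:W}) as $W_i$. It follows
that $X_i\lesssim\sqrt{\log N}$, and that $F$ oscillates by $O(1)$ on
intervals of length $1/\log N$. We keep only the last such interval in the
integral in (\ref{eq:logistic}), or drop the integral if $t<1/\log N$, and
find
\be\label{eq:max}
x_i(t)\lesssim z_i+\log N\lesssim\log N .
\ee
This is less than $K$ for large $N$, and so $\tau=T$.

Since the traits are not Gaussian, we also have to exclude a macroscopic
overlap with any one of them. Let $\tilde A,\tilde x,\tilde y$ refer to
the system without trait $\mu$. It has $\alpha cN+O(1)$ traits, so
(\ref{eq:q}) and (\ref{eq:max}) apply to it. As $\tilde x$ is independent
of $\xi^\mu$, (\ref{eq:mcd}) on the same time grid bounds
$\avg{\xi^\mu\tilde x}$ and every component of $(A-\tilde A)\tilde x$ by
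$N^{-1/2+o(1)}$. Let $m=(x-\tilde x)/(\log x-\log\tilde x)$ be the
logarithmic mean, which lies between $\min(x,\tilde x)$ and
$(x+\tilde x)/2$. From $\avg{x-\tilde x}=0$ we get
$x-\tilde x=Q_m(y-\tilde y)$, and therefore
\[
\frac{d}{dt}(y-\tilde y)=-AQ_m(y-\tilde y)-(A-\tilde A)\tilde x .
\]
Section \ref{sec:growth} gives $|x-\tilde x|\leq N^{o(1)}$ as long as
$\avg m\geq1/2$. This condition persists, because
$\avg m\geq1-|x-\tilde x|/\sqrt N$. Hence
\be\label{eq:overlap}
\max_\mu\sup_{t\leq T}|\avg{\xi^\mu x(t)}|\leq N^{-1/2+o(1)} .
\ee

Let $\cE$ be an event of probability $1-O(N^{-10})$ on which all estimates
so far hold. Given everything but $\xi_i$, the variable $a\cdot x'(t)$ has
sub-Gaussian norm $O(\|D_a\Xi\||x'(t)|/N)$. On $\cE$ the time integral of
this norm is $O(1)$, and by the triangle inequality so is the sub-Gaussian
norm of $\int|a\cdot x'|\,dt$. With (\ref{eq:etacav}) we obtain
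\be\label{eq:mom}
\E[\omega_i^k\,1_\cE]\lesssim1\qquad\text{for every fixed }k.
\ee
Finally, $g_i\approx-x_ip_i$ and (\ref{eq:resp}) show that $g_i$ satisfies
(\ref{eq:g}) in the sense of $\approx$, with $x=x_i$ and $R=R_N$. The
Gronwall factor is $e^{O(X_i(T))}=N^{o(1)}$. If $g[x,R]$ denotes the exact
solution of (\ref{eq:g}), we thus have
\be\label{eq:GN}
G_N\approx\frac1N\sum_ig[x_i,R_N].
\ee

\subsection{Thermodynamic limit and coloured noise}

Let $Z_i=(z_i,W_i,H_i,H_i^\circ,x_i)$, let $\nu_N$ be the empirical law of
the $Z_i$, and put
\[
\Sigma_N^\circ(t,s)=\avg{x(t)\,\hJ x(s)},\qquad
\Theta_N=(\nu_N,\lambda_N,C_N,\Sigma_N^\circ,G_N).
\]
Functions carry the uniform topology and measures the weak one.

We first check tightness. On $\cE$ we have
$\int\avg{\eta^2+(\eta^\circ)^2}\lesssim\int q\lesssim1$, so $H_1$ and
$H_1^\circ$ are tight by exchangeability. By (\ref{eq:omega}) and
(\ref{eq:mom}) the suprema of $x_1$ and $|\lambda_N|$ are bounded in
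probability. Then $x_1$ is tight by (\ref{eq:single}) and (\ref{eq:q}),
and hence so are $Z_1$ and $\nu_N$. Let $\mathrm{osc}_\delta$ denote the
modulus of continuity. Tightness and (\ref{eq:mom}) give
\[
\lim_{\delta\to0}\limsup_{N\to\infty}
\E\big[\avg{\omega^k\,\mathrm{osc}_\delta(x)}1_\cE\big]=0
\]
for every $k$. This implies tightness of $\lambda_N,C_N,\Sigma_N^\circ$,
which are given by bounded bilinear forms in $x$. It implies tightness of
$G_N$ by (\ref{eq:GN}) and the Lipschitz bound on $\rho$. Along a
subsequence $(\Theta_N,Z_1)$ therefore converges in law to some
$(\Theta,Z)$, where $\Theta=(\nu,\lambda,C,\Sigma^\circ,G)$ may still be
random. Exchangeability gives
$\E[\varphi(\Theta_N)\psi(Z_1)]=\E[\varphi(\Theta_N)\nu_N(\psi)]$ for
bounded continuous $\varphi,\psi$. Thus $\nu$ is the conditional law of
$Z$ given $\Theta$.

To compute this law we remove species $i=1$, and form $\Theta_N'$ from the
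remaining species of the primed system. It is independent of the data of
species $1$. Its distance from $\Theta_N$ tends to zero in probability,
because $|x-x'|\leq N^{o(1)}$, $x_j\approx x_j'$ and $G_N\approx G_N'$. By
(\ref{eq:etacav}) any fixed linear combination of values of $H_1$ and
$H_1^\circ$ equals, up to $o(1)$,
\[
a\cdot v+a^\circ\cdot v^\circ=\theta\cdot\xi_1,\qquad
\theta=\Xi^T(D_av+v^\circ)/N .
\]
Here $v$ and $v^\circ$ are the corresponding combinations of the vectors
$\int_0^tx'$. We have $\max_\mu|\theta_\mu|\to0$ in probability, by
(\ref{eq:overlap}) and by (\ref{eq:mcd}) applied to the $c_{1j}$. As a
quadratic polynomial in the independent variables $c_{1j}$, the quantity
$|\theta|^2=\avg{(D_av+v^\circ)\,\hJ(D_av+v^\circ)}$ has variance
$O(K^4/N)$ and mean
\be\label{eq:var}
\avg{(v+v^\circ)\,\hJ(v+v^\circ)}+\alpha(1-c)\avg{v^2}+o(1).
\ee
Up to the $o(1)$ this is a fixed continuous function of $\Theta_N'$. The
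average of $e^{\mathrm i\theta\cdot\xi_1}$ over $\xi_1$ is
$\prod_\mu\cos\theta_\mu=e^{-|\theta|^2/2}+o(1)$, and $z_1,W_1$ are
independent of $(\Theta_N',\theta,\xi_1)$. It follows that under $\nu$ the
variables $z$, $W$ and $(H,H^\circ)$ are independent, and that $z$ and $W$
have their original laws. By (\ref{eq:var}), $(H,H^\circ)$ is distributed
as the time integral of a centred Gaussian pair $(\eta,\eta^\circ)$ with
\be\label{eq:cov}
\E_\nu\eta(t)\eta(s)=[\Sigma^\circ+\alpha(1-c)C](t,s),\qquad
\E_\nu\eta(t)\eta^\circ(s)=\Sigma^\circ(t,s).
\ee

The exact equation (\ref{eq:single}) for $x_1$ passes to the limit and
becomes (\ref{eq:eff}), with $R$ given by (\ref{eq:R}). The bound
(\ref{eq:mom}) provides uniform integrability. Hence $\avg x=1$, the
definition of $C_N$ and (\ref{eq:GN}) turn into the three conditions
(\ref{eq:sc}) under $\nu$.

It remains to identify $\Sigma^\circ$. We multiply the definition of
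$\eta_i^\circ(s)$ in (\ref{eq:eta}) by $x_i(t)$ and average over $i$:
\[
\Sigma_N^\circ(t,s)=\big[C_N(P/N+R_N^\circ)^T\big](t,s)
+\avg{x(t)\eta^\circ(s)} .
\]
After integration over $s$ this also passes to the limit, by
(\ref{eq:mom}) and $\avg{(H^\circ)^2}\lesssim1$. For given $z$ and $W$,
the solution $x(t)$ of (\ref{eq:eff}) is a continuously differentiable
function of $\eta\in L^2[0,T]$ with gradient $g(t,\cdot)$. Both are
bounded by $\omega^{O(1)}$. Gaussian integration by parts and
(\ref{eq:cov}) thus give $\E_\nu x(t)\eta^\circ(s)=(G\Sigma^\circ)(t,s)$.
Since $\alpha c+R^\circ=\alpha c(1-G)^{-1}$, we obtain
\be
(1-G)\Sigma^\circ=\alpha c\,C(1-G^T)^{-1},
\ee
which is (\ref{eq:Sigma}).

Every subsequential limit is therefore almost surely a solution, and in
particular a solution exists. It is unique by section \ref{sec:unique}, so
the order parameters and the empirical law of the $x_i$ converge in
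probability along the whole sequence. The averages of $\lambda_N$ and
$C_N$ converge by (\ref{eq:mom}), as both quantities are $O(N)$ in every
sample. This completes the proof of the theorem.

\section{Stationary state}

The stationary results of \cite{Galla} are obtained from the effective
process at $\sigma=0$ by assuming that it reaches a fixed point, with
finite integrated response $\chi$ and no long-term memory. This ansatz is
an assumption there, and we do not prove it. We only record the algebra.
Let $q$ now be the stationary value of $C$, and put
\[
v=\kappa+\alpha\Big[\frac{c\chi}{1-\chi}+\Gamma(1-c)\chi\Big],\qquad
s^2=\alpha\Big[\frac{c}{(1-\chi)^2}+1-c\Big],\qquad
\Delta=\frac{\lambda}{s\sqrt q}.
\]
In the ansatz $x=\max(\lambda-\eta,0)/v$, where $v>0$ and $\eta$ is a
static Gaussian variable of variance $s^2q$, and
$\chi=\E\,\partial x/\partial\eta$. With
$f_n=(2\pi)^{-1/2}\int_{-\infty}^\Delta(\Delta-w)^ne^{-w^2/2}dw$ the
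conditions (\ref{eq:sc}) become
\be
v=s\sqrt q\,f_1,\qquad v^2=s^2f_2,\qquad-v\chi=f_0 ,
\ee
in agreement with \cite{Galla}. The instability criterion given there is
$s^2\chi^2=f_0$, that is $f_2=f_0$. Since $f_2=f_0+\Delta f_1$, it reduces
to $\Delta=0$. Half of the species then survive, as in the Gaussian model
\cite{OD}. For $c=1$ and $\alpha>1/2$ this happens at
$u=\sqrt{\alpha/2}-1/4$.

\section{Vanishing self-interaction}\label{sec:zero}

We finally show that for $u=0$ there is no solution, on any interval
$[0,T]$, whose process (\ref{eq:eff}) is almost surely finite. Suppose
there were one. Then $G(s,s)=-1$, so that
$R(s,s)=-\alpha[c+\Gamma(1-c)]<0$. Also $\Sigma(0,0)=\alpha\E z^2>0$. By
continuity there are $r,\delta>0$ such that $R(t,s)\leq-r$ and
$\Sigma(t,0)\geq r\Sigma(0,0)$ for $s\leq t\leq\delta$.

The process $\eta-\eta(0)\Sigma(\cdot,0)/\Sigma(0,0)$ is independent of
$\eta(0)$. We fix it, together with $z$ and $W$, and let $\eta(0)=-n<0$.
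For $V=\int X$, Eq.\ (\ref{eq:eff}) gives
\[
\ddot V=x\geq\varepsilon e^{rnt+rV}\qquad\text{on }[0,\delta],
\]
with $\varepsilon>0$ independent of $n$. Thus $v_n=\dot V(\delta/2)$ is
arbitrarily large for large $n$. Multiplying by $\dot V$ and integrating,
we see that the time left after $\delta/2$ before $V$ diverges is at most
\[
\int_0^\infty\big[v_n^2+(2\varepsilon/r)(e^{rw}-1)\big]^{-1/2}dw .
\]
This is less than $\delta/2$ for all large $n$. The process therefore
explodes before time $\delta$ with positive probability, a contradiction.

\section{Concluding remarks}

We have proved that the effective process of \cite{Galla} describes
typical samples of the Hebbian replicator model on finite time intervals,
for $u>0$ and independent initial conditions with an exponential moment.
The memory kernel and the noise covariance both come from averaging the
undiluted field $(Jx)_i$ and its response over the species. The
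self-interaction bounds the mean square concentration, the response and
the largest concentration, and without it the effective process does not
exist.

Our constants grow with $T$, so the argument says nothing about exchanging
the limits of long times and of many species. A proof of the fixed-point
ansatz throughout the ergodic phase would need estimates which are uniform
in time.

\end{document}
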